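# The Price of Sight in the Covering Canadian Traveller Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-Covering Canadian Traveller Problem ($k$-CCTP), a traveller must tour a known complete metric graph in which up to $k$ unknown edges are blocked. The usual model reveals all edges at the current vertex for free, and a recent result on online graph exploration then gives a constant competitive ratio. We determine how much of this information is needed.

Suppose that inspecting an incident edge costs $\varepsilon\in[0,1]$ times its length if the edge is open, and nothing if it is blocked. We prove that the optimal randomized competitive ratio against an oblivious adversary is
$$\Theta\big(\lambda(\varepsilon\sqrt k)\big),\qquad\text{where }\ \lambda(z)=\frac{\ln(z+16)}{\ln\ln(z+16)}.$$
This ratio is bounded exactly when $\varepsilon=O(1/\sqrt k)$. The lower bound holds on the real line. In terms of the number $n$ of vertices, the optimal ratio is $\Theta(\lambda(\varepsilon n))$, with or without randomization. For a blind traveller, who learns about an edge only by trying to cross it, the optimal ratio is $\Theta(\log k/\log\log k)$, and a deterministic polynomial-time algorithm attains it.

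## 1 Introduction

The Canadian Traveller Problem (CTP) of Papadimitriou and Yannakakis [16] asks for a short route between two vertices of a map on which some roads turn out to be closed. Huang and Liao [12] proposed its covering version. There the map is a complete metric graph, and the traveller has to visit all vertices and come back. In $k$-CCTP at most $k$ edges are blocked. The blockages are fixed, and they leave the graph connected.

An algorithm is judged by its competitive ratio, which compares its cost with the shortest tour avoiding the blocked edges. Huang and Liao obtained the ratio $O(\sqrt k)$. Hahn and Xefteris [11] improved it to $O(\log k)$ by a reduction to Online Graph Exploration. The recent exploration algorithm of Baligács, Coester and Zbysiński [3] brings it down to $O(1)$.

The algorithm of [11] has two parts with very different needs. The first follows a planned tour and skips a vertex whenever the edge to it is blocked. It never looks at an open edge that it does not use. The second compresses and explores the remaining graph, and relies on the state of every edge at every visited vertex. We ask how much of this knowledge a good tour requires.

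To measure it, we charge a fee of $\varepsilon$ times the length for every open edge that the traveller inspects. One may think of a mobile agent that sends a small probe along a network link before migrating, where a dead link carries no traffic. The value $\varepsilon=0$ gives the usual problem. Up to a factor of two, $\varepsilon=1$ gives a *blind* traveller, who chooses an edge and must cross it if it is open.

**Our Contribution.** We determine the randomized competitive ratio for all $k$ and $\varepsilon$, up to absolute constants. It is $\Theta(\lambda(\varepsilon\sqrt k))$, by Theorems 1 and 4. These theorems also give the following results.

- For every fixed $\gamma>0$ and all $\varepsilon\ge k^{-1/2+\gamma}$, the deterministic and randomized ratios are both $\Theta(\log k/\log\log k)$. So even polynomially cheap inspections are asymptotically no better than travelling blind (Corollary 7).
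- In the usual model, a constant-competitive algorithm must, on some instance, consult open edges whose expected total length is $\Omega(\sqrt k)$ times the optimum. With randomization, this amount suffices (Corollary 8).
- On graphs with at most $n$ vertices and any number of blocked edges, the deterministic and randomized ratios are both $\Theta(\lambda(\varepsilon n))$, for every $\varepsilon$.

The lower bound applies to every algorithm. It uses long open edges to hide short ones, which forces the traveller to search the same vertices many times. For the upper bound, a random sample reduces the $k$ difficult vertices left by the first phase of [11] to $O(\varepsilon k)$, and a hierarchical search then finds these.

For $\varepsilon=0$ we only recover the constant ratio of [3], whose algorithm we use as a subroutine. The deterministic ratio in terms of $k$ remains open for fees between $1/k$ and $k^{-1/2+o(1)}$.

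## 2 Related Work

**Online Graph Exploration Problem.** The problem goes back to Kalyanasundaram and Pruhs [13]. Nearest Neighbor [17] and the hierarchical depth-first search of Megow, Mehlhorn and Schweitzer [15] are $O(\log n)$-competitive. Baligács [2] and Klimm [14] independently reached $O(\log n/\log\log n)$. Their idea is to use wide weight classes in the hierarchy, while touring each explored component along a minimum spanning tree for the original weights. A constant ratio followed in [3], and Baligács [1] proved a deterministic lower bound of $4$. All these results reveal incident edges for free.

The upper levels of our search follow [2, 14, 15]. To limit the fees, we keep one forest per weight scale, a familiar device from streaming algorithms for spanning trees (see, e.g., [8]).

**Canadian Traveller Problem.** Bar-Noy and Schieber [4] studied CTP with at most $k$ blocked edges, and Westphal [18] showed that its optimal deterministic ratio is $2k+1$. Paid sensing has been considered for stochastic CTP, with an emphasis on heuristics and computational complexity [5, 9]. The rule that a successful test must be used is known from stochastic matching [6], where it is often called query-commit.

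**Covering Canadian Traveller Problem.** We take the procedure ShortCut from [11, 12], and the plan of following it with an exploration algorithm from [11]. The $\Omega(\log k)$ example in [11] concerns the algorithm of that paper only. We know of no earlier study of CCTP with inspection fees.

## 3 Preliminaries

**Definition of $k$-CCTP with Inspection Fees.** The traveller knows a complete graph $G=(V,E)$ on $n$ vertices, a source $s$, a fee $\varepsilon\in[0,1]$, and non-negative lengths $c$ that satisfy the triangle inequality. An unknown set $F$ of at most $k$ edges is *blocked*. The other edges are *open*, and $G-F$ is connected.

The traveller may *inspect* any edge at the current vertex to learn its state, and may cross any edge known to be open. The task is to visit all vertices and return to $s$. The *travel* of a run is the distance walked. Its *exposure* is the total length of the inspected open edges. Its cost is
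$$\text{travel}+\varepsilon\cdot\text{exposure}.$$

**Competitive Ratio.** Let $\mathrm{OPT}$ be the length of a shortest closed walk through all vertices of $G-F$. An algorithm is $r$-competitive if its expected cost is at most $r\cdot\mathrm{OPT}$ on every instance. The set $F$ is fixed before any random choice is made.

**Definition of the Online Graph Exploration Problem.** An agent must tour an unknown connected undirected graph with non-negative lengths. On first reaching a vertex, it is told the neighbours of that vertex and the lengths of the edges to them. We use the following result, and call its algorithm AlgoExploration.

> **Theorem A** ([3, Theorem 1]). There are an absolute constant $C$ and a deterministic exploration algorithm that, on every such graph, travels at most $C$ times the length of a shortest closed walk through all vertices.

**Christofides' Algorithm and ShortCut.** Let $P$ be the tour of $G$ given by Christofides' algorithm [7], started at $s$, and let $M=c(P)$. Then $M\le\frac32\mathrm{OPT}$, and every edge has length at most $M/2$. We assume $M>0$, since otherwise nothing costs anything.

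ShortCut processes a list of vertices. The traveller inspects the edge to the next entry, moves there if it is open, and skips the entry otherwise. An entry equal to the current vertex counts as reached. At the end, the traveller retraces the walk.

**The Function $\lambda$.** On $[0,\infty)$, the function $\lambda(z)$ is increasing and $\lambda(z)/(z+16)$ is decreasing. For a random variable $Y\ge0$ with mean $a$, this gives $\lambda(Y)\le\lambda(a)\big(1+\frac{Y+16}{a+16}\big)$, and hence
$$\mathbb E[\lambda(Y)]\le2\lambda(\mathbb E[Y]).\tag{1}$$
We also use $\lambda(8z^2)=O(\lambda(z))$.

## 4 Solving $k$-CCTP with Inspection Fees

We first give the algorithm and then show that no algorithm has an asymptotically better ratio.

### 4.1 The Upper Bound

Put $Q=\min\{n,\lceil1/\varepsilon\rceil\}$, with $Q=n$ if $\varepsilon=0$. Since $\varepsilon Q\le2$, an exposure of $O(Q)\cdot\mathrm{OPT}$ costs only $O(\mathrm{OPT})$.

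An edge need not be inspected if its endpoints are already known to be connected by edges that are no longer than it. This rule alone is too weak. ShortCut may skip $k$ vertices that lie close together, and the traveller may then inspect a long open edge to each of them. We therefore first visit a random sample of the skipped vertices, and find short open edges from the sample to most of the others.

**Theorem 1.** *For every fee $\varepsilon\in[0,1]$, $k$-CCTP has a randomized $O(\lambda(\varepsilon\sqrt k))$-competitive algorithm and a deterministic $O(\lambda(\varepsilon\min\{k,n\}))$-competitive algorithm. Neither needs to know $k$.*

*Proof.* A *skeleton* consists of three things known to the traveller:

- a tree $B$ of open edges that contains $s$;
- a set $X$ of vertices outside $B$;
- for each vertex in neither $B$ nor $X$, an open edge to $B$, called its *anchor*.

We require the anchors to have total length at most $2QM$.

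The traveller first runs ShortCut on all vertices in the order of $P$. By the triangle inequality, the travel is at most $2M$ and the exposure at most $M$. Each vertex in the set $U$ of skipped vertices is skipped because of a different blocked edge, so $|U|\le\min\{k,n-1\}$. The path walked is a skeleton with $X=U$ and no anchors. We use two lemmas, which are proved below.

**Lemma 2.** *Given a skeleton, a traveller at $s$ can deterministically visit all vertices and return, with travel $O(\lambda(|X|/Q))\cdot(\mathrm{OPT}+c(B))$ and exposure $O(Q+\lambda(|X|/Q))\cdot\mathrm{OPT}$.*

**Lemma 3.** *If $|U|>Q$, a randomized procedure finds a skeleton with $\mathbb E|X|\le8k/Q$ and returns to $s$. In every outcome, its travel and $c(B)$ are $O(\mathrm{OPT})$, and its exposure is $O(Q)\cdot\mathrm{OPT}$.*

If $|U|\le Q$, Lemma 2 with $X=U$ gives cost $O(\mathrm{OPT})$. Otherwise $Q<n$, and so $1/Q\le\varepsilon$. The deterministic algorithm again applies Lemma 2 with $X=U$, at a cost of $O(\lambda(\varepsilon|U|))\cdot\mathrm{OPT}$. The randomized algorithm applies Lemma 3 and then Lemma 2. By (1), its ratio is at most a constant times
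$$\mathbb E[\lambda(|X|/Q)]\le2\lambda(8\varepsilon^2k)=O\big(\lambda(\varepsilon\sqrt k)\big).\qquad\square$$

*Proof of Lemma 2.* Call the numbers $2^iM/n$, for integers $i\ge0$, *scales*. Give the edges of $B$ *weight* $w(e)=0$. For any other edge, let $w(e)$ be the smallest scale that is at least $c(e)$. Then $w(e)\le\max\{2c(e),M/n\}\le M$. The minimum weight $\mu$ of a spanning tree of $G-F$ therefore satisfies
$$\mu\le2\,\mathrm{OPT}+M\le4\,\mathrm{OPT}.$$
Set
$$y=\max\{1,|X|/Q\},\qquad b=2+\sqrt{\ln y},\qquad J=\lceil\log_by\rceil,\qquad\theta_j=b^jM/y.$$
Note that $J+b=O(\lambda(|X|/Q))$. A *$j$-cluster* is a connected component of the graph of open edges of weight at most $\theta_j$. As $\theta_J\ge M$, the only $J$-cluster is $V$.

The traveller maintains a graph $H$ of open edges on $V$. Initially it contains $B$ and the anchors of weight at most $\theta_0$. Let $H_{\le t}$ be its subgraph of edges of weight at most $t$. To *scan* an edge $e$ means to do nothing if $H_{\le w(e)}$ connects its endpoints, and otherwise to inspect $e$ and add it to $H$ if it is open. Initially no vertex is marked. The traveller calls Explore$(s,J)$.

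```
Function Explore(v, j):
  if j = 0:
     run AlgoExploration from v; when it first reaches a vertex u (v included):
        mark u and scan all edges at u of weight at most θ_0
        report to it the edges of H at u of weight at most θ_0, with lengths c
  else:
     Explore(v, j-1); let K be the set of vertices marked by this call
     walk around a minimum-weight spanning tree of K in H, from v back to v;
     when this walk first reaches a vertex u (v included):
        for each edge e = {u,u'} with θ_{j-1} < w(e) ≤ θ_j:
           scan e
           if e was just added to H and u' is unmarked:
              cross e;  Explore(u', j);  cross e back
```

Once an open edge $e$ has been scanned, $H_{\le w(e)}$ connects its endpoints, and scanning it again changes nothing. Suppose that all edges of weight at most $\theta_j$ in a $j$-cluster have been scanned. Then $H$ and $G-F$ have the same components within the cluster at every threshold $t\le\theta_j$. So $H_{\le\theta_j}$ contains a minimum-weight spanning tree of the cluster. Over all $j$-clusters, these trees have total weight at most $\mu$, and hence total length at most
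$$\mu+c(B).\tag{2}$$

*Correctness.* Suppose that Explore$(v,j)$ is called while the $j$-cluster of $v$ is entirely unmarked. We show by induction on $j$ that the call visits and marks exactly this cluster, scans all edges of weight at most $\theta_j$ at its vertices, and returns to $v$.

Let $j=0$. After the edges at $u$ have been scanned, no further edge of weight at most $\theta_0$ at $u$ is ever added. All reports are therefore consistent with one fixed graph, the component of $v$ in the final $H_{\le\theta_0}$. Since AlgoExploration is deterministic, it behaves exactly as on this graph, and tours it. Every open edge of weight at most $\theta_0$ at a toured vertex has been scanned, so its other endpoint is in the same component. Thus the component is the whole $0$-cluster.

Let $j\ge1$, and call an edge a *level-$j$ edge* if its weight is in $(\theta_{j-1},\theta_j]$. Call a $(j-1)$-cluster *finished* once the outermost level-$(j-1)$ call in it has returned. Before each scan of a level-$j$ edge, the following hold within the current $j$-cluster:

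- every $(j-1)$-cluster is finished or entirely unmarked;
- the level-$j$ edges of $H$ touch only finished $(j-1)$-clusters.

Indeed, $H$ has no level-$j$ edge there at the start. Whenever one is added that leads to an unmarked cluster, that cluster is finished before the next level-$j$ scan.

Consequently, an open level-$j$ edge into an unmarked cluster is always inspected and crossed when it is scanned. The nested level-$j$ calls thus perform a depth-first search on the $(j-1)$-clusters, walking around each exactly once. This proves the claim.

*Cost of level $0$.* By Theorem A and (2), the total travel is at most $2C(\mu+c(B))$. This holds whatever the value of $\theta_0$.

Each added edge of weight $t\le\theta_0$ merges two components of $H_{\le t}$. Initially, the components other than that of $B$ are single vertices that lie in $X$ or have an anchor of weight above $t$. We sum over the scales $t\le\theta_0$. A vertex of $X$ contributes at most $2\theta_0$, and an anchored vertex at most the weight of its anchor. The exposure is therefore at most
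$$2\theta_0|X|+(4QM+M)\le7QM.\tag{3}$$

*Cost of the levels $j\ge1$.* Let $a_j$ be the number of $(j-1)$-clusters minus the number of $j$-clusters. This is the number of level-$j$ edges in a minimum-weight spanning tree of $G-F$, so $\sum_ja_j\theta_j\le b\mu$. At level $j$, the walks around clusters have total length at most $2(\mu+c(B))$, and the crossings at most $2a_j\theta_j$.

For a fixed scale $t\in(\theta_{j-1},\theta_j]$, the added edges of weight $t$ form a forest on the $(j-1)$-clusters. If an edge closed a cycle, all clusters on that cycle would already be finished. Then $H_{\le t}$ would connect its endpoints, and the edge would not have been inspected. So at most $a_j$ edges are added per scale, and the exposure at level $j$ is at most $2a_j\theta_j$.

In total, the travel is at most $2(C+J)(\mu+c(B))+2b\mu$, and the exposure is at most $7QM+2b\mu$. $\square$

*Proof of Lemma 3.* The traveller first needs access to many vertices, in order to choose one at random. Run Explore$(s,0)$ with the ShortCut path as $B$, with no anchors, and with $\theta_0=M$. A complete run would visit all vertices with travel $O(\mathrm{OPT})$. We stop it, and retrace to $s$, as soon as the set $Z$ of vertices of $U$ that are incident with edges of $H$ has size $Q$.

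The added edges of any one weight form a forest on $Z$ together with the contracted path. There are thus at most $Q$ of them per scale, and the exposure is at most $2QM$. Each vertex of $Z$ can now be reached along known open edges with travel $O(\mathrm{OPT})$.

Split $U$, in the order of $P$, into consecutive blocks $U_1,\dots,U_h$ with $Q\le|U_i|<2Q$. Choose $r_0\in Z$ and $r_i\in U_i$, for $1\le i\le h$, uniformly and independently. The traveller goes to $r_0$ and runs ShortCut on $r_1,\dots,r_h$. At each $r_i$ that is reached, the traveller inspects the edges to the rest of $U_i$. Finally, the traveller retraces to $s$.

The forward walk of this ShortCut has length at most $2M$. The blocks span disjoint parts of $P$, so the edges inspected inside blocks have total length at most $2QM$.

Let $B$ be a spanning tree of the graph of all edges crossed since the start of the algorithm. Then $c(B)=O(\mathrm{OPT})$, and all vertices outside $B$ lie in $U$. Anchor such a vertex of $U_i$ by its edge to $r_i$ if that edge was found open at $r_i$. Put the remaining vertices outside $B$ into $X$.

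An entry $r_i$ is skipped only if $\{r_{i'},r_i\}\in F$ for some $0\le i'<i$. A fixed blocked edge arises as such a pair with probability at most $1/Q^2$ with $i'\ge1$, and at most $2/Q^2$ with $i'=0$. So the expected number of skipped entries is at most $3k/Q^2$, and each accounts for fewer than $2Q$ vertices of $X$.

Every other vertex of $X$ has a blocked edge to the $r_i$ of its block. A fixed blocked edge has an endpoint among $r_1,\dots,r_h$ with probability at most $2/Q$. Hence $\mathbb E|X|\le6k/Q+2k/Q=8k/Q$. $\square$

### 4.2 The Lower Bound

In our instances, the vertices to be found form hidden groups of $T$ types. Each group has one short edge to the rest of the graph, its *door*. Groups of every type but the last also have many longer edges, their *decoys*. Entering many groups by decoys is too expensive. Moreover, the decoys of one unvisited group make it too expensive to search for the doors of higher types at the same location. The types must therefore be handled one after another, and we arrange the geometry so that these searches cannot be combined.

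**Theorem 4.** *For every fee $\varepsilon\in[0,1]$ and every $n\ge2$, every randomized algorithm has competitive ratio $\Omega(\lambda(\varepsilon n))$ on instances with at most $n$ vertices on the real line. In particular, every randomized algorithm for $k$-CCTP with fee $\varepsilon$ has ratio $\Omega(\lambda(\varepsilon\sqrt k))$.*

*Proof.* Every ratio is at least $1$, so we may assume that $\varepsilon n$ is large. The second claim follows from the first with $n=\lfloor\sqrt k\rfloor$. For an integer $T\ge2$, set
$$Q=\lceil1/\varepsilon\rceil,\quad L=16T^2,\quad A=L^{2T},\quad N=TA,\quad R=QT2^TN,\quad D=400AR.$$

*The metric.* A *site* is a string $\sigma\in\{0,1\}^T$, and its position is $p(\sigma)=\sum_{t=1}^T\sigma_tL^t$. Two sites *differ at level $t$* if $t$ is the largest coordinate in which they disagree. Their distance then lies between $\frac12L^t$ and $\frac32L^t$.

Let $m_t=A/L^t$ for $1\le t\le T$, so that $\sum_tm_t\le A$. Each site $\sigma$ has:

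- a *hub* at $p(\sigma)+1$;
- $N$ *posts* at $p(\sigma)$;
- a *pool* of $D\sum_tm_t$ further vertices at $p(\sigma)$.

The source is one of the hubs. Let $S_t(\sigma)$ be the set of posts at the sites that differ from $\sigma$ at level $t$. Then $|S_t(\sigma)|=2^{t-1}N$.

*The open edges.* Each site has $m_t$ *groups* of type $t$, for every $t$. A *role* is a pair consisting of a group and a number in $\{1,\dots,D\}$. The roles of a site are assigned to its pool by a uniformly random bijection. The vertex with number $1$ in a group is its *gate*. The following edges are open:

1. all edges between hubs, and those between each hub and the posts of its site;
2. all edges inside a group;
3. for each group of type $t$ at $\sigma$, its *door*, which joins its gate to a uniformly random post of $S_t(\sigma)$;
4. for each group of type $t$ at $\sigma$, its *decoys*, which join all of its vertices to all posts of $S_{t'}(\sigma)$, for all $t'>t$.

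All other edges are blocked, and all random choices are independent. Note that every open edge at a post has length at least $1$.

The path through the hubs has length at most $2L^T\le N$. The edges from hubs to posts have total length $2^TN$. The doors have total length at most $2^T\sum_t\frac32m_tL^t=\frac32\,2^TN$. Together with the edges of length zero inside groups, these edges connect the graph. So in every outcome
$$\mathrm{OPT}\le6\cdot2^TN.\tag{4}$$

*Stages.* By Yao's principle [19], it suffices to bound the expected cost of a fixed deterministic algorithm. We measure time by the number of moves. A group is *entered* by the move that first reaches one of its vertices. This move uses its door or a decoy.

Let $\tau_t(\sigma)$ be the first time at which all groups of type at most $t$ at $\sigma$ have been entered, with $\tau_0(\sigma)=0$. *Stage $t$* of $\sigma$ is the period from $\tau_{t-1}(\sigma)$ to $\tau_t(\sigma)$, which may be empty. During this period, $t$ is the smallest type of an unentered group at $\sigma$. We call $\sigma$

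- *thorough* if, for every $t$, the traveller visits more than a quarter of $S_t(\sigma)$ during stage $t$ of $\sigma$;
- *wasteful* if, for some $t$, at least half of its groups of type $t$ are entered by decoys.

We use two lemmas, which are proved below.

**Lemma 5.** *With probability at least $7/10$, the traveller inspects at least $R$ open edges at posts, or every site is thorough or wasteful.*

**Lemma 6.** *If $g$ sites are thorough, then at least $TNg/8$ moves end at posts.*

In the event of Lemma 5, one of three cases occurs.

- At least $R$ open edges at posts are inspected. The fees are then at least $\varepsilon R\ge T2^TN$.
- At least half of the sites are wasteful. The moves entering the groups of one such site have length at least $\frac12m_t\cdot\frac12L^{t+1}=AL/4=4TN$. So the travel is at least $2T2^TN$.
- At least half of the sites are thorough. By Lemma 6, the travel is at least $T2^TN/16$.

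By (4), the competitive ratio is at least $\frac7{10}\cdot\frac T{96}\ge\frac T{140}$.

The number of vertices is at most
$$2^T(1+N+AD)\le1200\,QT^24^TA^3\le QA^4\le\frac2\varepsilon(4T)^{16T}.$$
Choose the largest $T$ with $2(4T)^{16T}\le\varepsilon n$. Then there are at most $n$ vertices, and $T=\Omega(\lambda(\varepsilon n))$. $\square$

*Proof of Lemma 5.* We reveal the random choices gradually as the algorithm runs, by the following rules. They serve only the analysis.

- **(R1)** When a group is entered, reveal which vertices have its roles, and reveal its door.
- **(R2)** When stage $t$ of $\sigma$ begins, reveal the gate of each group of type $t$ at $\sigma$.
- **(R3)** When the traveller reaches a post of $S_t(\sigma)$ for the first time in stage $t$ of $\sigma$, ask for each unentered group of type $t$ at $\sigma$ whether its door ends at this post. Reveal the answers.
- **(R4)** Call an inspection *premature* if the edge joins a post of $S_{t'}(\sigma)$ to a vertex of an unentered group at $\sigma$, while $\sigma$ is in a stage $t<t'$. If the role of that vertex is still hidden, call the inspection a *probe* and reveal the role. If a probe hits a gate, stop the process.

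Until the process stops, the revealed data determine the result of every inspection. By (R1), this is clear unless the edge joins a post to a vertex of an unentered group. Such an edge is inspected from the post. Let the group be at $\sigma$, and let $\sigma$ be in stage $t$.

- If the post is at $\sigma$, or in $S_{t'}(\sigma)$ with $t'<t$, the edge is blocked.
- If the post is in $S_t(\sigma)$, the edge is open exactly when it is the door of a group of type $t$. This is decided by (R2) and (R3).
- Otherwise the inspection is premature, and the role of the vertex is revealed. The vertex is a gate of type $t$ or not a gate at all. Either way, the edge is open exactly when it is a decoy, and the role decides this.

So, given the revealed data, the hidden roles of each site are uniformly assigned to its hidden vertices. Independently, each hidden door of type $t$ at $\sigma$ ends at a uniformly random post among those of $S_t(\sigma)$ not yet visited in stage $t$. We now bound three bad events. Let $q=20AR=D/20$.

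*Event 1: one of the first $q$ probes hits a gate.* Before each of these probes, every unentered group has at least $D-q\ge D/2$ hidden roles, of which at most one is a gate. The probe therefore hits a gate with conditional probability at most $2/D$. Event 1 has probability at most $2q/D=1/10$.

*Event 2: at least $q$ probes are made, and fewer than $R$ of the first $q$ find an open edge.* In stage $t$ there is an unentered group of type $t$, and a probe that hits this group finds a decoy. The pool has at most $AD$ vertices. So each of the first $q$ probes finds an open edge with conditional probability at least $1/(2A)$.

Let $Y$ count those of the first $q$ probes that are made while fewer than $R$ probes have found an open edge. At most $R$ of them find one, so $\mathbb E[Y]\le2AR$. Event 2 implies $Y=q$. By Markov's inequality, its probability is at most $1/10$.

*Event 3: for some $\sigma$ and $t$, rule (R3) gives at least $m_t/2$ positive answers at the first $|S_t(\sigma)|/4$ posts to which it is applied.* Fix $\sigma$ and $t$, and write $S=|S_t(\sigma)|$. At most $m_tS/4$ questions are asked at these posts. Each has a positive answer with conditional probability at most $4/(3S)$. The number of positive answers is thus stochastically dominated by a binomial variable with mean $m_t/3$. By Chebyshev's inequality, it reaches $m_t/2$ with probability at most $12/m_t\le12/L^T$. Event 3 therefore has probability at most $12T2^T/L^T\le1/10$.

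Suppose that none of the three events occurs, and that fewer than $R$ open edges at posts are inspected. Different probes inspect different edges, so there are fewer than $q$ probes. None of them hits a gate, and the process never stops. In particular, the door of an unentered group of type $t$ is never inspected before stage $t$. Every group entered by its door has therefore received a positive answer under (R3).

If $\sigma$ is not thorough, then for some $t$ at most a quarter of $S_t(\sigma)$ is visited in stage $t$. As Event 3 does not occur, fewer than $m_t/2$ groups of type $t$ at $\sigma$ are entered by their doors. Hence $\sigma$ is wasteful. $\square$

*Proof of Lemma 6.* A *district* of height $t$ is a set of $2^t$ sites that agree in the coordinates $t+1,\dots,T$. For such a district $\Delta$, define:

- $g(\Delta)$, the number of its thorough sites;
- $\tau(\Delta)$, the largest $\tau_t(\sigma)$ over its thorough sites $\sigma$, or $0$ if there are none;
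- $\nu(\Delta)$, the number of moves up to time $\tau(\Delta)$ that end at its posts.

We prove $\nu(\Delta)\ge tNg(\Delta)/8$ by induction on $t$. The case $t=T$ gives the lemma. The claim is trivial if $t=0$ or $g(\Delta)=0$.

Otherwise, split $\Delta$ into its two districts $\Delta'$ and $\Delta''$ of height $t-1$. Both $\tau(\Delta')$ and $\tau(\Delta'')$ are at most $\tau(\Delta)$. Choose a thorough site $\sigma\in\Delta$ with the largest value of $\tau_{t-1}(\sigma)$, say $\sigma\in\Delta'$.

The set $S_t(\sigma)$ consists of the posts of $\Delta''$. More than $2^{t-1}N/4$ of them are visited in stage $t$ of $\sigma$. These visits take place after time $\tau_{t-1}(\sigma)\ge\tau(\Delta'')$, and no later than $\tau_t(\sigma)\le\tau(\Delta)$. They count towards $\nu(\Delta)$, but towards neither $\nu(\Delta')$ nor $\nu(\Delta'')$. Since $g(\Delta)\le2^t$,
$$\nu(\Delta)\ge\nu(\Delta')+\nu(\Delta'')+\frac{2^tN}8\ge\frac{tN\,g(\Delta)}8.\qquad\square$$

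**Remark.** The vertices can be placed at distinct points. A sufficiently small perturbation changes the length estimates above by an arbitrarily small factor, and it does not affect the two lemmas.

We now return to the two questions from the introduction. Recall that a blind traveller names an incident edge, stays in place at no cost if it is blocked, and must cross it otherwise.

**Corollary 7.** *For a blind traveller, the optimal deterministic and randomized ratios of $k$-CCTP are both $\Theta(\log k/\log\log k)$. A deterministic polynomial-time algorithm attains this bound.*

*Proof.* A blind traveller can inspect an edge by trying it and walking back. Conversely, a traveller with fee $1$ can imitate a blind one by inspecting each edge first. Both simulations at most double the cost, so Theorems 1 and 4 apply with $\varepsilon=1$.

In this case $Q=1$, and the deterministic algorithm uses no anchors. By (3), the final graph $H_{\le\theta_0}$ has total length $O(M)$. Plain depth-first search can therefore replace AlgoExploration. All steps then take polynomial time, and Theorem A is not needed. $\square$

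**Corollary 8.** *For every $k\ge1$, some randomized algorithm for $k$-CCTP has expected travel $O(\mathrm{OPT})$ and expected exposure $O(\sqrt k)\cdot\mathrm{OPT}$. Conversely, suppose that an algorithm has expected travel at most $r\cdot\mathrm{OPT}$ and expected exposure at most $x\cdot\mathrm{OPT}$ on all instances, where $x\ge1$. Then $x=\Omega(\sqrt k)$, with a constant depending only on $r$.*

*Proof.* For the first claim, apply Theorem 1 with $\varepsilon=1/\sqrt k$. In the second, the algorithm is $(r+1)$-competitive for the fee $1/x$. Theorem 4 gives $\lambda(\sqrt k/x)=O(r)$, so $\sqrt k/x$ is bounded in terms of $r$. $\square$

## 5 Concluding Remarks

We have determined how the randomized competitive ratio of $k$-CCTP depends on the price of inspecting open edges. It stays constant up to fees of order $1/\sqrt k$. For fees polynomially above this threshold, it has the same order as for a blind traveller.

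Charging for blocked edges as well adds only a simple term. If inspecting a blocked edge costs $\beta\in[0,1]$ times its length, the randomized ratio is $\Theta(\lambda(\varepsilon\sqrt k)+\beta k)$. For the upper bound, each blocked edge needs to be inspected at most once and has length at most $\mathrm{OPT}/2$. For the additional lower bound, place two piles of $\lfloor\sqrt k\rfloor$ vertices at distance $1$. Open all edges inside the piles and one uniformly random edge between them. Then $\mathrm{OPT}=2$, while every algorithm inspects at least $(\lfloor\sqrt k\rfloor^2-1)/2$ blocked edges in expectation.

The main question left open concerns deterministic algorithms. Their ratio lies between $\Omega(\lambda(\varepsilon\sqrt k))$ and $O(\lambda(\varepsilon k))$. Randomness enters our algorithm only in Lemma 3, so a deterministic version of that lemma would close the gap. It would also be interesting to study inspection fees when the edge lengths themselves are uncertain, as in [10].
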